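# How Much Chain-of-Thought a One-Layer Transformer Needs to Learn a Regular Language: A Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Liang and Yang (2025) showed that a one-layer transformer learns the even pairs language directly, and learns parity check with a chain of thought (CoT) of linear length. We determine how much CoT this architecture needs for every regular language. With constantly many softmax heads, logarithmic attention logits and polynomially bounded weights, exactly three regimes occur on inputs of length $n$. The optimal number of steps is $O(1)$, or $\Theta(\log n)$, or between $\Omega(n/\log n)$ and $O(n)$, and the regime is decidable from an automaton. Even pairs lies in the first regime, parity in the second, and "contains $\mathtt{aa}$" in the third. Joint gradient descent on the attention and linear layers, from an explicit initialization, learns chains that meet the upper bounds in polynomially many steps under every input distribution. For parity, one head and zero initialization suffice. For languages with a padding symbol, we also prove a trichotomy with no restriction on the weights.

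## 1 Introduction

Regular languages are a standard test of what transformers can learn (Delétang et al., 2023). Huang, Liang and Yang (2025) analyzed gradient descent (GD) on two of them, for a softmax attention layer followed by a linear layer. The first, *even pairs*, amounts to comparing the first and last letters, and is learned without intermediate tokens. The second, *parity check*, asks whether the number of $\mathtt b$'s is even. It is learned with $n-1$ CoT steps and an auxiliary even pairs loss.

These examples raise a general question: **which regular languages force a one-layer transformer to use CoT, and how long must the chain be?** Writing out the run of an automaton always takes $O(n)$ steps. The difficulty is to decide when something much shorter exists, and whether it can be learned. We answer this question for all regular languages. There are four contributions.

First, we prove a trichotomy (Theorem 4.2). It is governed by one combinatorial property: whether some pattern of widely spaced letters can be flipped without ever changing membership.

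| Type | Example | Optimal number of steps |
|---|---|---|
| I | even pairs, $\mathtt a^*\mathtt b^*$ | $O(1)$ |
| II | parity check | $\Theta(\log n)$ |
| III | contains $\mathtt{aa}$ | $\Omega(n/\log n)$ and $O(n)$ |

Both ends of the last range occur. No regular language has an intermediate optimum such as $\log\log n$ or $\sqrt n$.

Second, we show that joint GD under teacher forcing attains all the upper bounds (Theorem 5.1). The guarantee holds for every input distribution. Training on counterexamples yields a model that is correct on all $|\Sigma|^n$ inputs after polynomially many updates.

Third, we determine the chain length for parity up to a factor $2+o(1)$. One head learns it from zero initialization with $\lfloor\log_2 n\rfloor+1$ steps and no auxiliary loss (Theorem 5.2). With constantly many heads and arbitrary weights, $(\frac12-o(1))\log_2 n$ steps are necessary.

Finally, for languages with a padding symbol we remove all restrictions on the weights, and characterize exactly when no CoT is needed (Theorem 4.4).

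## 2 Related Work

**Training transformers with CoT.** Kim and Suzuki (2025), Wen et al. (2025) and Huang, Liang and Yang (2025) prove that parity is learned with chains linear in the number of relevant bits. Y. Huang et al. (2025) treat state tracking for group actions, including length generalization. These works fix a task and a chain. Here the language is arbitrary and the chain is optimized.

**Length of CoT.** Malach (2024) introduced chain length as a measure of learning complexity. He showed that linear next-token predictors learn parities with $O(\log n)$ tokens, using the threshold circuit of Kautz (1961). Our parity chain uses the same idea. For multi-layer unique hard attention, Amiri et al. (2025) show that a regular language needs no CoT if it is in $\mathsf{AC}^0$, and linear CoT otherwise. Barceló, Kozachinskiy and Steifer (2025) relate CoT for one hard-attention layer to decision-tree rank. To our knowledge, no classification was known for softmax attention.

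**Lower bounds for one layer.** Splitting the numerator and denominator of a head among groups of positions is a technique of Sanford, Hsu and Telgarsky (2023) and Peng, Narayanan and Papadimitriou (2024). Kozachinskiy et al. (2025) handle real weights through VC dimension. Hahn and Rofin (2024) identify sensitivity as an obstacle for transformers. We adapt these ideas to chains. Our main new ingredient is a structure theorem showing that every regular language which escapes the resulting lower bounds has a short chain.

**Classifications of regular languages.** Tesson and Thérien (2005) classify the communication complexity of regular languages with a padding symbol. Amarilli, Labbé and Paperman (2026) do the same for out-of-order streaming, and describe the cheap class through first and last occurrences of letters. That class reappears in Theorem 4.4. Theorem 4.2 needs no padding symbol and has a different boundary.

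**Linearized training.** Our optimization argument follows the standard method for training near initialization (Chizat, Oyallon and Bach, 2019; Ji and Telgarsky, 2020), which Deora et al. (2023) applied to attention. What we add is an initialization with constantly many heads whose gradients realize the short chains.

## 3 Problem Formulation

**Notations.** Let $\Sigma$ be a finite alphabet containing $\mathtt a$ and $\mathtt b$, and let $\mathcal R\subseteq\Sigma^*$ be regular. Let $g(z)$ be the map on states that a string $z$ induces in the minimal automaton. These maps form the finite syntactic monoid $M$. Asymptotic constants may depend on $\mathcal R$. We write $[\cdot]$ for an indicator.

**Embedding.** The letter $\sigma$ at position $\ell$ is embedded as $E_\ell^\sigma$, and these vectors are orthonormal. For a string $X$ of length $L$, put $E_\ell=E_\ell^{X_\ell}$.

**One-layer transformer.** With parameters $\theta=(u^h,W^h)_{h\le H}$, the output is

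$$
\mathtt T_\theta(X)=\sum_{h=1}^H\frac{\sum_{\ell\le L}e^{s_\ell^h}\langle u^h,E_\ell\rangle}{\sum_{\ell\le L}e^{s_\ell^h}},\qquad s_\ell^h=\frac{\langle E_\ell,W^hE_L\rangle}{\lambda}. \tag{1}
$$

We call $\langle u^h,E_\ell\rangle$ a *token score* and $s_\ell^h$ a *logit*. The case $H=1$ is the model of Huang, Liang and Yang. Scores and logits are arbitrary functions of the letters and positions involved, so our lower bounds cover every positional encoding. We take $\lambda=1$ except in Theorem 5.2.

**Recognition with CoT.** Starting from $x\in\Sigma^n$, one step appends $\mathtt a$ if the output is positive and $\mathtt b$ otherwise. The model is an *$m$-step recognizer* if, for every $x\in\Sigma^n$, the $m$-th appended letter is $\mathtt a$ exactly when $x\in\mathcal R$. Thus $m=1$ means no CoT. The parameters may depend on $n$.

A recognizer has *scale* $B\ge1$ if its logits lie in $[-B,B]$, its scores lie in $[-e^B,e^B]$, and $|\mathtt T_\theta|\ge1$ at every step of every run. A family of recognizers is *moderate* if $H=O(1)$ and $B=O(\log n)$.

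**Learning objective.** A *teacher chain* assigns to each input $m$ letters, the last of which gives the answer. Let $X^j$ be the input followed by the first $j-1$ of them. Let $y_j=1$ if the $j$-th is $\mathtt a$, and $y_j=-1$ otherwise. With $J(z)=\log(1+e^{-z})$, training follows

$$
\mathcal L_t(\theta)=\mathbb E_{x\sim\mathcal D_t}\frac1m\sum_{j=1}^mJ\big(y_j\mathtt T_\theta(X^j)\big),\qquad \theta_{t+1}=\theta_t-\eta\nabla\mathcal L_t(\theta_t). \tag{2}
$$

The batch $\mathcal D_t$ is any distribution on $\Sigma^n$ and may depend on the past. This covers both full-batch and stochastic GD. Both layers use the same constant step size.

## 4 Optimal Length of CoT

**Key challenges.** Each head reads the input only through two sums with one term per position. A language may appear to depend on neighboring letters while that dependence cancels, as it does for even pairs. We need a criterion that detects every such cancellation, and a way to turn it into a short computation.

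### 4.1 Silent Words

The sets $g(\Sigma^j)\subseteq M$ are eventually periodic in $j$, since each determines the next. Fix $p\ge2$ with

$$
g(\Sigma^{j+p})=g(\Sigma^j)\qquad\text{for all }j\ge p-1. \tag{3}
$$

A *site* consists of two distinct letters $\sigma,\tau$ and two integers $r,s\in\{p,\dots,2p-1\}$. For $w\in\{\sigma,\tau\}^k$, the *flip* $\bar w$ exchanges $\sigma$ and $\tau$ everywhere. The *imbalance* of $w$ is the absolute difference of its two letter counts.

**Definition 4.1.** A nonempty word $w\in\{\sigma,\tau\}^k$ is *silent* at the site if

$$
z_0w_1z_1\cdots w_kz_k\in\mathcal R\iff z_0\bar w_1z_1\cdots\bar w_kz_k\in\mathcal R
$$

for all $z_0\in\Sigma^r$, all $z_1,\dots,z_{k-1}\in\Sigma^{p-1}$ and all $z_k\in\Sigma^s$. The language has **type I** if every site has a silent word of imbalance one. It has **type III** if some site has no silent word. Otherwise it has **type II**.

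By (3), lengthening any of the $z_i$ by multiples of $p$ gives an equivalent condition.

For even pairs, a single letter is silent. For $\mathtt a^*\mathtt b^*$, the word $\mathtt{ababa}$ is silent, since both it and its flip force rejection. For parity, the silent words are those of even length. For "contains $\mathtt{aa}$", no word is silent: end $z_0$ with $\mathtt a$ and let all other letters of the $z_i$ be $\mathtt b$.

### 4.2 The Trichotomy

**Theorem 4.2 (Trichotomy).** *The type of a regular language is decidable from an automaton for it.*

1. *Type I languages have moderate recognizers with $m=O(1)$.*
2. *Type II languages have moderate recognizers with $m=O(\log n)$. Every family of recognizers with $H=O(1)$, whatever its weights, has $m\ge(\frac12-o(1))\log_2n$.*
3. *Type III languages have moderate one-head recognizers with $m=O(n)$. Every recognizer of scale $B$ satisfies*
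$$
mH(B+\log n)=\Omega(n). \tag{4}
$$

*Languages of types I and II also have moderate one-head recognizers with $m=O(\log^2n)$. The upper bounds hold for all large $n$, and the lower bounds for all large $n$ in an arithmetic progression.*

Three features of the theorem deserve comment. **(a)** The progression is necessary, since a language can be empty at all odd lengths. **(b)** Bound (4) also holds if the sum over heads is replaced by any $e^B$-Lipschitz function of the head outputs, which may depend on the last token. It therefore covers a feed-forward block and a residual connection, with each value coordinate counted as a head. **(c)** The order of difficulty differs from the hard-attention dichotomy of Amiri et al. Here parity is exponentially cheaper than the $\mathsf{AC}^0$ language "contains $\mathtt{aa}$".

The logarithmic gap in type III reflects real differences between languages.

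**Proposition 4.3.** *For moderate recognizers at even lengths, $(\mathtt{aa}+\mathtt{bb})^*$ has optimal length $\Theta(n/\log n)$. The language in which $x_{2i-1}x_{2i}=\mathtt{bb}$ for an even number of indices $i$ has optimal length $\Theta(n)$.*

### 4.3 Unrestricted Weights

A letter $\square$ is *neutral*, or a padding symbol, if inserting it anywhere preserves membership. Call $\mathcal R$ *movable* if

$$
z_0\,\sigma\,z_1z_2\in\mathcal R\iff z_0z_1\,\sigma\,z_2\in\mathcal R \tag{5}
$$

whenever the letter $\sigma$ occurs at least $|M|$ times in each of $z_0$ and $z_2$. Recall that $M$ is *aperiodic* if $z^{j+1}=z^j$ for all $z\in M$ and all large $j$.

**Theorem 4.4.** *Let $\mathcal R$ have a neutral letter. Allow $O(1)$ heads and arbitrary real weights. For large $n$, the optimal number of steps is*

1. *one, if $\mathcal R$ is movable and $M$ is aperiodic;*
2. *$\Theta(\log n)$, if $\mathcal R$ is movable and $M$ is not aperiodic;*
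3. *$\Omega(n/\log n)$ and $O(n)$, if $\mathcal R$ is not movable.*

The proofs for this section are in Appendices B and C.

## 5 Training under Teacher Forcing

### 5.1 All Regular Languages

**Theorem 5.1 (Learning).** *For each upper bound in Theorem 4.2 there are a teacher chain of that length, an initialization $\theta_0$ with the stated number of heads, and a step size $\eta$, such that for every sequence of batches*

$$
\sum_{t<2^n}\mathcal L_t(\theta_t)\le n^{O(1)}. \tag{6}
$$

*For a given bound, $\theta_0$ and $\eta$ depend only on $n$, $\Sigma$ and the number of states of the automaton. Moreover:*

1. *Suppose the batches are fresh samples from any fixed distribution, and $T\le2^n$. Then a uniformly random iterate among the first $T$, generating its own chain, errs on a new sample with probability at most $n^{O(1)}/T$.*
2. *Suppose each batch is one input with $y_j\mathtt T_{\theta_t}(X^j)<1$ for some $j$. Then after $n^{O(1)}$ updates no such input remains, and the model is a moderate recognizer.*

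Part 2 ends in the class of models covered by the lower bounds. The learned chain is therefore optimal up to a constant factor in types I and II, and up to a logarithmic factor in type III.

The initialization has large token scores and zero output. Small changes to a column of the attention matrices then alter the decision made at the corresponding step, and training selects these changes.

### 5.2 Parity Check from Zero Initialization

**Theorem 5.2.** *Let the teacher write the number of $\mathtt b$'s with $m=\lfloor\log_2n\rfloor+1$ binary digits, most significant first, using $\mathtt a$ for $0$ and $\mathtt b$ for $1$. Take $H=1$, $\theta_0=0$, $\eta=1/4$ and $\lambda\ge n^c$, where $c$ is a sufficiently large absolute constant. Then, for large $n$, (6) and both conclusions of Theorem 5.1 hold for parity check.*

Huang, Liang and Yang report that the gradient of their parity CoT loss vanishes unless even pairs data are added. The chain above avoids this obstacle and is exponentially shorter. Both theorems are proved in Appendix D.

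## 6 Conclusion

Even pairs and parity check represent two of exactly three regimes for one-layer transformers on regular languages. Silent words determine the regime, and GD learns chains of essentially optimal length in each.

The results concern one input length at a time and use supervised chains. The training analysis stays in the linearized regime, and for general languages it uses a designed initialization. We leave open the classification with unrestricted weights and no neutral letter, and whether small random initialization attains the same lengths.

## A Auxiliary Lemmas

We use five published results.

- **(F1)** (Parikh; Ginsburg and Spanier.) Let each transition of a nondeterministic finite automaton carry a vector of natural numbers. The set of sums along accepting runs is defined by a Boolean combination of integer linear inequalities and congruences.
- **(F2)** (Tarski.) Every first-order formula over $(\mathbb R,+,\times,<,0,1)$ is equivalent to a Boolean combination of conditions $Q>0$, where each $Q$ is an integer polynomial.
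- **(F3)** (Kane.) If $Q$ has degree at most $H$, then $[Q>0]$ changes value on at most a fraction $N^{-1/2}(\log N)^{O_H(1)}$ of the edges of $\{0,1\}^N$, for large $N$.
- **(F4)** (Warren's bound, as stated by Goldberg and Jerrum.) For $N\ge\nu$, a list of $N$ polynomials of degree at most $H$ in $\nu$ real variables has at most $(8eHN/\nu)^\nu$ sign vectors in $\{-,0,+\}^N$.
- **(F5)** (Alon et al.) Any two finite multisets in $\mathbb R^\nu$ have sub-multisets, each of density at least $2^{-\nu-1}$, between which the inner product is always nonnegative or always negative.

Once the length and last letter are fixed, each numerator and denominator in (1) is a sum with one term per position. Clearing the positive denominators shows that

$$
\mathtt T_\theta\text{ has the sign of a polynomial of degree }H\text{ in these }2H\text{ sums}. \tag{7}
$$

**Lemma A.1.** *If all token scores lie in $[-S,S]$, then $\|\nabla\mathtt T_\theta\|\le H(1+S/\lambda)$ and $\|\nabla^2\mathtt T_\theta\|_{\rm op}\le2H(1/\lambda+S/\lambda^2)$.*

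*Proof.* Along a unit direction, the scores $u$ and logits $s$ of a head have velocities $|\dot u|\le1$ and $|\dot s|\le1/\lambda$. Take expectations under the attention weights. The first two derivatives of the head's output are

$$
\mathbb E\dot u+\operatorname{Cov}(u,\dot s)\qquad\text{and}\qquad2\operatorname{Cov}(\dot u,\dot s)+\mathbb E[(u-\mathbb Eu)(\dot s-\mathbb E\dot s)^2].
$$

Bound each term and sum over heads. ∎

**Lemma A.2.** *Let $x(\xi)\in\Sigma^n$ depend on $\xi\in\{0,1\}^N$, with each letter depending on at most one bit and the last letter fixed. Suppose $[x(\xi)\in\mathcal R]$ changes on a fraction $\Omega(1)$ of the edges. Then recognizers with $H=O(1)$ have $m\ge(\frac12-o(1))\log_2N$.*

*Proof.* For each fixed sequence of previously generated letters, the sums in (7) are affine in $\xi$. The next letter is therefore decided by a polynomial of degree at most $H$. There are fewer than $2^m$ such sequences, and if the answer changes along an edge, then so does one of these decisions. By (F3), $2^m\ge N^{1/2-o(1)}$. ∎

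## B Proofs of the Trichotomy

**Decidability.** For $w\in\{\sigma,\tau\}^k$, consider the set of pairs

$$
\big(g(z_0w_1z_1\cdots w_k),\ g(z_0\bar w_1z_1\cdots\bar w_k)\big)
$$

over all choices of the $z_i$ in Definition 4.1. This subset of $M^2$ can be updated letter by letter, and it determines whether $w$ is silent. So the silent words at each of the finitely many sites form a computable regular language. We can test it for emptiness, and likewise its intersection with the context-free language of words of imbalance one.

### B.1 Structure of Types I and II

Let $\mathcal R$ have type I or II. Fix a silent word for every site, of imbalance one in type I. Let $k$ bound their lengths, and put

$$
C=\tbinom{|\Sigma|}{2}(6k+2),\qquad D=3C|\Sigma|^2.
$$

For $n\ge3p$, a *track* is a residue class modulo $p$ within $\{p+1,\dots,n-p\}$. The numbers of positions before and after a track lie in $\{p,\dots,2p-1\}$. Hence a track and two letters determine a site.

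For assignments $v,v'$ of letters to a track, write $v\sim v'$ if replacing $v$ by $v'$ never changes membership, whatever the other letters are. This is an equivalence relation. By (3), flipping any occurrence of a silent word as a subsequence of $v$ gives an equivalent assignment.

For $A\subseteq\Sigma$, let

$$
U_A(v)=\bigcup_{i:\,v_i\in A}[i,i+p)\subseteq\mathbb R,
$$

where $i$ ranges over the positions of the track. Call this set *simple* if it has at most $D$ connected components.

**Lemma B.1 (Structure).** *Suppose that, for every $A$, $U_A(v)=U_A(v')$ whenever either set is simple. In type II, suppose also that $v$ and $v'$ have the same letter counts. Then $v\sim v'$.*

*Proof.* All operations below preserve the equivalence class.

**Step 1: exchanging two letters.** Suppose positions $i,j$ hold $\sigma,\tau$, and both lie to the right of a subsequence $(\sigma\tau)^k$. After flipping it if necessary, write the silent word as $w=w'\sigma$. Choose a copy of $w'$ inside $(\sigma\tau)^k$, and flip it together with position $i$. The copy and position $j$ now spell $\bar w$, so flip those too. The copy is restored, and the letters at $i$ and $j$ have been exchanged. Symmetrically, the exchange is possible if both positions lie to the left of $(\sigma\tau)^k$.

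A *reservoir* for $\{\sigma,\tau\}$ is a set of track positions spelling $(\sigma\tau)^{3k+1}$, for one ordering of the two letters. Its first $2k+1$ pairs contain a *core* spelling $(\sigma\tau)^k\,\tau\,(\sigma\tau)^k$. Its last $k$ pairs are *spares*.

Let $\ell$ be the middle position of the core. Any position outside the core lies, together with $\ell$, on one side of one of the two blocks $(\sigma\tau)^k$. So if $i,j$ outside the core hold $\sigma,\tau$, we can exchange $i$ with $\ell$ and then $\ell$ with $j$. This exchanges $i$ and $j$ and changes nothing else.

In type I, we can also change a single $\sigma$ at a position $i$ outside the reservoir into $\tau$. Take a silent word $w$ with $f+1$ copies of $\sigma$ and $f$ copies of $\tau$. Use position $i$ and $f$ spares of each letter. Rearrange these letters to spell $w$, flip them, and rearrange again to restore the spares. Position $i$ is left holding $\tau$. The reverse change follows by symmetry of $\sim$.

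**Step 2: exchanging along a graph.** Let $\Gamma(v)$ be the graph on $\Sigma$ that joins distinct letters $\sigma,\tau$ if $(\sigma\tau)^{3C}$ or $(\tau\sigma)^{3C}$ is a subsequence of $v$.

We can choose disjoint reservoirs for all its edges while avoiding any $C$ given positions. Indeed, the reservoirs use at most $C$ positions in total. Each used or forbidden position spoils at most one of the $3C$ pairs, so a greedy choice succeeds. Let $P$ be the union of the reservoirs.

We claim that letters $\sigma,\tau$ in the same component, at positions $i,j\notin P$, can be exchanged using only the reservoirs along a simple path between them. Step 1 handles a single edge. For a longer path, let $\{\sigma,\sigma'\}$ be its first edge, and let $\ell$ be a spare of that edge holding $\sigma'$. On positions $(i,j,\ell)$, perform

$$
(\sigma,\tau,\sigma')\to(\sigma',\tau,\sigma)\to(\tau,\sigma',\sigma)\to(\tau,\sigma,\sigma').
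$$

The outer exchanges use the core of the first edge. The middle one uses induction on the rest of the path. This proves the claim.

Consequently $v\sim v''$ provided that $v''$ agrees with $v$ on $P$, each $v''_i$ is in the component of $v_i$, and the letter counts agree. In type I the counts need not agree, because a letter can be changed along a path one edge at a time.

**Step 3: joining $v$ to $v'$.** Let $A$ be a component of $\Gamma(v)$. For $\sigma\in A$ and $\tau\notin A$, consecutive track positions spell $\sigma\tau$ fewer than $3C$ times. Hence $U_A(v)$ is simple, and so it equals $U_A(v')$. The same holds for the components of $\Gamma(v')$. Call the intersection of a component of $\Gamma(v)$ with one of $\Gamma(v')$ a *cell*. Then $v_i$ and $v'_i$ lie in the same cell for every $i$.

Choose $P$ for $v$, and a disjoint set $P'$ for $v'$. We construct $v''$ that agrees with $v$ on $P$, agrees with $v'$ on $P'$, and has the same cell as $v$ at every position.

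In type I, use $v$ on all remaining positions. In type II, every prescribed letter is prescribed at most $2C$ times, and it occurs at least $3C$ times in $v$, since $v$ and $v'$ have equal counts. Within each cell we can therefore fill the remaining positions so that the counts match those of $v$. Step 2 gives $v\sim v''\sim v'$. ∎

### B.2 Short Programs

A *sketch* is a vector $\mu(x)=\sum_{\ell<n}\omega(\ell,x_\ell)$ with $\omega(\ell,\sigma)\in\mathbb Z^K$. We use two kinds of test.

- A *linear test* is an integer combination of $1$ and the indicators $[X_\ell=\sigma]$ of the current string.
- A *polynomial test* is an integer polynomial of degree at most $d$ in $\mu(x)$.

Throughout, $K$ and $d$ are independent of $n$. A *program* assigns a test $F$ to each step and each possible last letter. It appends $\mathtt a$ if $F>0$, and $\mathtt b$ otherwise. It is *moderate* if its length, its coefficients and the entries of $\omega$ are bounded by $n^{O(1)}$.

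A Boolean gate on letter indicators is one linear test. An automaton can therefore be run on $N$ symbols with $O(N)$ linear tests. The binary digits of a nonnegative, polynomially bounded integer linear form take $O(\log n)$ linear tests: subtract the digits already found and compare with the next power of two.

**Lemma B.2.** *Moderate programs decide $\mathcal R$ in $O(1)$ steps in type I and in $O(\log n)$ steps in type II. With linear tests alone, $O(\log^2n)$ steps suffice for these types, and $O(n)$ steps suffice for every regular language.*

*Proof.* The $O(n)$ bound comes from running the automaton. Now assume type I or II.

**Membership depends on finitely many integers.** The *shape* of $x$ records its first and last $p$ letters. For each track and each $A$, it also records whether $U_A$ is simple and, if so, its number of components. The *profile* consists of the shape, $n$, the endpoints of all simple sets and, in type II, the letter counts on each track. By Lemma B.1, applied one track at a time, the profile determines membership.

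There are finitely many shapes. For each one, a nondeterministic automaton can check the shape and membership in $\mathcal R$, while accumulating the integers of the profile in counters. The counter for an endpoint is incremented until that endpoint is reached. By (F1), membership is thus a fixed Boolean combination of linear inequalities and congruences in these integers. Let $q$ be a common modulus for all shapes.

**A sketch determines the endpoints.** Fix a track and a set $A$, and write $U=U_A$. For integer $t$, let $\Delta_t=[t-1\in U]-[t\in U]$. This is linear in the letter indicators at positions below $n$. Include in $\mu$ all track counts and all the numbers

$$
\mu_{\rho,j}=\sum_{t\equiv\rho\ (\mathrm{mod}\ q)}\Delta_t\,t^j,\qquad0\le\rho<q,\quad0\le j\le2D+1.
$$

Take $0\le f\le D$, real numbers $t_1<\dots<t_{2f}$ and residues $\rho_1,\dots,\rho_{2f}$. We claim that

$$
\mu_{\rho,j}=\sum_{l:\,\rho_l=\rho}(-1)^l\,t_l^{\,j}\qquad\text{for all }\rho,j \tag{8}
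$$

holds exactly when the $t_l$ are the endpoints of $U$ and $t_l\equiv\rho_l\pmod q$.

The true endpoints satisfy (8) by definition. The converse is the classical uniqueness argument for Markov's moment problem. Put $U'=\bigcup_l[t_{2l-1},t_{2l})$. Summing (8) over $\rho$ shows that every polynomial of degree at most $2D$ has the same integral over $U$ and $U'$. The polynomial $Q(t)=-\prod_l(t-t_l)$ is positive on $U'$ and negative off $U'$, apart from its roots. So $Q\cdot(1_{U'}-1_U)$ is nonnegative with integral zero, which forces $U=U'$. Invertibility of the Vandermonde matrix then gives $[\rho_l=\rho]=[t_l\equiv\rho]$ for all $l,\rho$.

**Eliminating the endpoints.** Fix the first and last $p$ letters, $n\bmod q$ and, in type II, the track counts modulo $q$. Membership is then expressed by a first-order formula over the reals in $(\mu,n)$. This formula is a finite disjunction over shapes and endpoint residues. Each term asserts that there are endpoints satisfying (8) for the simple sets, that (8) has no solution for the other sets, and that the Boolean combination above holds. Its congruences have fixed truth values once all residues are fixed.

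By (F2), membership is determined by the fixed information and the signs of $O(1)$ fixed integer polynomials in $(\mu,n)$. In type I, we evaluate these polynomial tests and combine the answers by a constant-size circuit. In type II, we first extract the binary digits of each track count and compute its residue by an automaton, in $O(\log n)$ steps.

With linear tests alone, extract the digits of every coordinate of $\mu$, after shifting it to be nonnegative. Then evaluate the polynomials by schoolbook arithmetic, using $O(\log^2n)$ gates. ∎

### B.3 From Programs to Transformers

Call $(X,y)$ a *teacher pair* if $X$ is the current string at some step of some run of the program, and $y=\pm1$ encodes the next letter.

**Lemma B.3.** *For every program there are a vector $V$ and, for every $R\ge1$, parameters $\theta_0$ with $O(1)$ heads and scores $\pm R$, such that all teacher pairs satisfy*

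$$
\mathtt T_{\theta_0}(X)=0,\qquad y\langle\nabla\mathtt T_{\theta_0}(X),V/R\rangle\ge1.
$$

*If all tests are linear, one head suffices. If the program is moderate, then $\|V\|\le n^{O(1)}$ and the logits of $\theta_0$ are $O(\log n)$ in absolute value.*

*Proof.* Use one head for each multi-index $\alpha\in\mathbb N^K$ with $|\alpha|\le d$. If all tests are linear, use only $\alpha=0$. Give each head score $R$ at position $n$ and score $-R$ elsewhere. For current length $L\ge n$, choose its logits so that

$$
e^{s_n}=1,\qquad e^{s_\ell}=\frac1{L-1}+\delta\langle\alpha,\omega(\ell,X_\ell)\rangle\quad(\ell\ne n).
$$

Here $\omega(\ell,\cdot)=0$ for $\ell>n$, and $\delta>0$ is small enough that these numbers lie in $[1/(2L),2]$. Unused entries of $W^h$ are zero.

The attention weight on position $n$ is $\varphi=1/(2+z)$, where $z=\delta\langle\alpha,\mu(x)\rangle$. The head outputs $R(2\varphi-1)$, which is zero for $\alpha=0$. For each $\alpha\ne0$, add a copy of the head with negated scores. The total output is then zero.

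Each pair of a length and a last letter uses its own column of the matrices $W^h$. We can therefore construct $V$ separately for each test.

The derivative of a head with respect to a logit is the attention weight times the difference between that token's score and the head's output. For $\alpha=0$, the derivative with respect to the entry for $(\ell,\sigma)$ is $[X_\ell=\sigma]$ times $R/2$ if $\ell=n$, and times $-R/(2L-2)$ otherwise. After division by $R$, these derivatives span all linear tests, including constants.

In head $\alpha$, raising all the entries for position $n$ together has derivative $2R\varphi(1-\varphi)=R\psi(z)$, where

$$
\psi(z)=\frac{2(1+z)}{(2+z)^2}=\sum_{j\ge0}\frac{1-j}{2}\Big(-\frac z2\Big)^j.
$$

In particular $\psi^{(j)}(0)\ne0$ for $j\ge2$. For a multi-index $\beta$ with $2\le j=|\beta|\le d$, the integral formula for iterated differences gives

$$
\sum_{\alpha\le\beta}(-1)^{|\beta-\alpha|}\binom\beta\alpha\,\psi(\delta\langle\alpha,\mu\rangle)=\delta^j\mu^\beta\,\psi^{(j)}(\zeta)
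$$

for some $|\zeta|\le d\delta\|\mu\|_\infty$. Dividing by $\delta^j\psi^{(j)}(0)$ yields the monomial $\mu^\beta$ with error $O(\delta\|\mu\|_\infty^{d+1})$. Monomials of degree at most one are linear tests.

For small $\delta$, we thus obtain $V_0$ such that $\langle\nabla\mathtt T_{\theta_0},V_0/R\rangle$ is within $1/4$ of $F-\frac12$ for every test $F$. Since $F$ is integer valued, $V=4V_0$ works. For a moderate program we may take $\delta=n^{-c}$ with $c$ a large constant, and then all coefficients are polynomially bounded. ∎

**Upper bounds in Theorem 4.2.** By Lemma A.1, on the unit ball around $\theta_0$,

$$
\|\nabla\mathtt T_\theta\|\le3HR,\qquad\|\nabla^2\mathtt T_\theta\|_{\rm op}\le6HR. \tag{9}
$$

Take $R=12H\max(1,\|V\|)^2$ and $\theta=\theta_0+2V/R$. Taylor's theorem gives $y\mathtt T_\theta(X)\ge2-12H\|V\|^2/R\ge1$ on every teacher pair. So $\theta$ executes the program, and it is moderate if the program is. Lemma B.2 now gives all the upper bounds.

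### B.4 Lower Bounds

For a site $(\sigma,\tau,r,s)$, take $n=r+s+1+(N-1)p$. The positions $r+1,r+1+p,\dots,n-s$ form a track of size $N=\Theta(n)$.

**Type III.** Choose a site with no silent word. We prove (4) for any readout that is $e^B$-Lipschitz in the $\ell_1$ norm of the head outputs, which includes their sum.

For $v\in\{\sigma,\tau\}^N$, let $\Phi(v)$ list the contributions of the track to the numerators and denominators in (1), for every head, step and possible last letter. Then

$$
\Phi(v)\in[-ne^{2B},ne^{2B}]^\nu,\qquad\nu=2Hm|\Sigma|.
$$

Suppose that $v\ne v'$ and $\|\Phi(v)-\Phi(v')\|_\infty\le\varepsilon:=e^{-3B}/(2H)$. Let $I$ be the set of positions where they differ. The word $v|_I$ is not silent, and its flip is $v'|_I$. By (3), there are $x,x'\in\Sigma^n$ that agree outside $I$, have $x|_I=v|_I$ and $x'|_I=v'|_I$, and differ in membership.

The inputs $x,x'$ have the same last letter. As long as their runs have generated the same letters, their numerators and denominators differ by the corresponding coordinates of $\Phi(v)-\Phi(v')$, because only positions in $I$ contribute to either difference.

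Denominators are at least $e^{-B}$, and head outputs are at most $e^B$ in absolute value. Hence each head's output differs by at most $2\varepsilon e^{2B}$ between the runs, and the final outputs differ by at most $1$. Both have absolute value at least $1$, so their signs agree. By induction the two runs give the same answer, a contradiction.

Distinct assignments therefore occupy distinct cells of a grid of side $\varepsilon$, and

$$
2^N\le(5nHe^{5B})^{2Hm|\Sigma|}.
$$

This gives (4) when $H\le n$. For $H>n$, (4) is trivial.

**Type II.** Choose a site with no silent word of imbalance one, and let $N$ be odd and large. The word $w=(\sigma\tau)^{(N-1)/2}\sigma$ is not silent. Fix the letters off the track so that $w$ and $\bar w$ receive different answers.

Call a word over $\{\sigma,\tau\}$ *mixed* if each letter has more than $D$ runs. Only $N^{O(1)}$ words of length $N$ are not mixed. By Lemma B.1, the answer on a mixed assignment is a function $\gamma$ of its number of $\tau$'s. Since $w$ and $\bar w$ are mixed,

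$$
\gamma\big(\tfrac{N-1}2\big)\ne\gamma\big(\tfrac{N+1}2\big).
$$

For each $j$ from $\lfloor N/4\rfloor$ to $\lfloor N/4\rfloor+|M|$, fill the first $(N+1)/2$ track positions with a mixed word containing $j$ copies of $\tau$. Two values $j<j'$ give input prefixes with the same image in $M$. Hence $\gamma(j+i)=\gamma(j'+i)$ for $0\le i\le(N-1)/2$. So $\gamma$ has period $j'-j\le|M|$ on $[N/3,2N/3]$, and it changes value in every period there.

On a uniformly random edge of the cube, the smaller number of $\tau$'s has distribution $\mathrm{Bin}(N-1,\frac12)$. This lies in the above interval with probability $1-o(1)$, and is asymptotically uniform modulo any bounded integer. The answer therefore changes on a fraction at least $1/|M|-o(1)$ of the edges. Lemma A.2 completes the proof of Theorem 4.2. ∎

### B.5 Proof of Proposition 4.3

For $(\mathtt{aa}+\mathtt{bb})^*$, take $p$ even and $r+s$ odd. Every word $w$ can be completed to a member in Definition 4.1, and flipping it destroys membership. So the language has type III.

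For the upper bound, split the input into blocks of at most $\lceil\log_2n\rceil$ pairs. A block is valid exactly when

$$
\sum_i2^i\big([x_{2i-1}=\mathtt b]-[x_{2i}=\mathtt b]\big)=0,
$$

with indices counted within the block. This takes two moderate linear tests per block and one final gate.

For the second language, fix the last pair to $\mathtt{aa}$ and put $N=n/2-1$. Membership is determined by the inner product modulo two of the odd and the even letters. For any fixed sequence of generated letters, expanding (7) writes the decision as the sign of a real inner product of dimension at most $H2^H$. One vector depends on the odd letters and the other on the even letters.

Apply (F5) at each step, with one vector negated. This leaves a rectangle of at least $2^{2N-O(m)}$ inputs that all generate the same chain. By Lindsey's lemma, a rectangle on which the inner product modulo two is constant has at most $2^N$ elements. Thus $m=\Omega(n)$. Lemmas B.2 and B.3 give the matching upper bound. ∎

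## C Proof for Unrestricted Weights

Put $k=|M|$. Choose $q$ with $z^{j+q}=z^j$ for all $z\in M$ and $j\ge k$, taking $q=1$ if $M$ is aperiodic. The $O(n)$ upper bound of Theorem 4.4 is already proved.

**Upper bounds for movable languages.** In $x_1\cdots x_{n-1}$, call an occurrence *extreme* if it is among the first $k$ or the last $k$ occurrences of its letter. By (5), all other occurrences of a letter can be gathered directly after its $k$-th occurrence. So membership is determined by $x_n$, the letter counts modulo $q$, and the answers to $O(1)$ questions of two kinds:

- Does $\sigma$ occur at least $j$ times, for a given $j\le3k$?
- Does one specified extreme occurrence come after another?

Let $Z$ be a large perfect square. Let $P_j$ and $P'_j$ be the $j$-th elementary symmetric polynomials of the numbers $Z^i$ and of the numbers $Z^{n-i}$, where $i<n$ ranges over the occurrences of $\sigma$. By Newton's identities, they are polynomials of bounded degree in the corresponding power sums, which form a sketch.

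Fix $n$ and let $Z\to\infty$. If the $j$-th last occurrence is at position $i$, then $P_j/P_{j-1}\sim Z^i$. If the $j$-th occurrence is at position $i$, then $Z^nP'_{j-1}/P'_j\sim Z^i$.

Represent a question of the first kind by $ZP_j/(ZP_j+1)$. For the second kind, let $A_1/B_1\sim Z^i$ and $A_2/B_2\sim Z^{i'}$ be the two ratios. Represent "$i>i'$" by

$$
\frac{A_1B_2}{A_1B_2+\sqrt Z\,A_2B_1+1}.
$$

All these fractions lie in $[0,1]$ and have positive denominators. Each tends to the correct answer, except for comparisons involving an occurrence that does not exist.

For fixed $x_n$ and fixed residues, membership is a Boolean function of the answers that ignores those comparisons. Its multilinear extension, evaluated at the fractions, therefore tends to $[x\in\mathcal R]$. Take $Z$ large enough for all inputs of length $n$, subtract $1/2$, and clear denominators. The result is a single polynomial test of bounded degree.

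If $q=1$, this is a one-step program, since the first test may depend on $x_n$. Otherwise, evaluate all the $O(1)$ tests, compute the residues in $O(\log n)$ steps, and select the right answer. Section B.3 turns either program into a recognizer.

**Lower bound when $M$ is not aperiodic.** Some string $z$ has $g(z)^k\ne g(z)^{k+1}$. Since $M$ is syntactic, there are $z_0,z_1$ such that $[z_0z^jz_1\in\mathcal R]$ is periodic and nonconstant for $j\ge k$. Place $N=\Theta(n)$ blocks between $z_0$ and $z_1$, each equal to $z$ or to $\square^{|z|}$. Pad to length $n$, ending in $\square$. Membership changes on a constant fraction of the edges of this cube, as in Section B.4. Lemma A.2 gives $m=\Omega(\log n)$.

**Lower bound when $\mathcal R$ is not movable.** Take $z_0,\sigma,z_1,z_2$ violating (5). Apply the pigeonhole principle to the empty prefix of $z_0$ and its prefixes ending in $\sigma$, and symmetrically to the suffixes of $z_2$. This gives

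$$
z_0=v_1v_2\sigma v_3,\quad z_2=v_4\sigma v_5v_6,\qquad g(v_1v_2\sigma)=g(v_1),\quad g(\sigma v_5v_6)=g(v_6).
$$

For $\xi\in\{0,1\}^N$ and $i\le N$, let $x(\xi,i)$ consist of $v_1$, then $N$ blocks, then $v_6$. With $\circ$ marking a slot, block $j$ is

$$
v_2\circ\circ\ \ (j<i),\qquad v_3\circ z_1\circ v_4\ \ (j=i),\qquad\circ\circ v_5\ \ (j>i).
$$

Its two slots hold $(\sigma,\square)$ or $(\square,\sigma)$ according to $\xi_j$. Insert neutral letters so that the slot positions do not depend on $i$, the length is $n=\Theta(N)$, and the last letter is $\square$.

The string $x(\xi,i)$ has the same image in $M$ as one of the two strings in (5), selected by $\xi_i$. So the $N\times m$ table of letters generated on $x(\xi,1),\dots,x(\xi,N)$ determines $\xi$.

Fix the first $j-1$ columns of this table. At step $j$, the vector $\xi$ enters only through the contributions of the slots to the numerators and denominators. These are $\nu=2H|\Sigma|$ real numbers, and they do not depend on $i$. By (7), column $j$ is determined by the signs of $N$ fixed polynomials of degree at most $H$ in these numbers. By (F4), it takes at most $(8eN)^\nu$ values. Hence $2^N\le(8eN)^{\nu m}$, and $m=\Omega(n/\log n)$. ∎

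## D Proofs of the Training Results

**Lemma D.1.** *Suppose that $\mathtt T_{\theta_0}(X)=0$ and $y\langle\nabla\mathtt T_{\theta_0}(X),V\rangle\ge1$ on all teacher pairs. Put $\kappa=1+\log T$ and $\rho=\kappa\|V\|$. Suppose that on the ball of radius $3\rho$ around $\theta_0$,*

$$
\|\nabla\mathtt T_\theta\|\le G,\qquad\|\nabla^2\mathtt T_\theta\|_{\rm op}\le\frac2{5\rho^2}.
$$

*Then, with $\eta=G^{-2}$, the iterates $\theta_0,\dots,\theta_T$ stay in this ball, and $\sum_{t<T}\mathcal L_t(\theta_t)\le G^2\rho^2+2$.*

*Proof.* Let $\theta^*=\theta_0+\kappa V$. Taylor's theorem gives $y\mathtt T_{\theta^*}\ge\kappa-\frac15$. Assume inductively that $\|\theta_t-\theta^*\|\le2\rho$, so that $\theta_t$ lies in the ball. Expanding at $\theta_t$ gives

$$
y\big(\mathtt T_{\theta_t}+\langle\nabla\mathtt T_{\theta_t},\theta^*-\theta_t\rangle\big)\ge\kappa-\tfrac15-\tfrac45=\log T.
$$

The function $J$ is convex and decreasing, and $J(\log T)\le1/T$. Therefore

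$$
\langle\nabla\mathcal L_t(\theta_t),\theta_t-\theta^*\rangle\ge\mathcal L_t(\theta_t)-1/T.
$$

Also $|J'|\le\min(1,J)$, so $\|\nabla\mathcal L_t(\theta_t)\|^2\le G^2\mathcal L_t(\theta_t)$. Combining the two bounds,

$$
\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\theta^*\|^2-\eta\mathcal L_t(\theta_t)+2\eta/T.
$$

Since $G\|V\|\ge1$, we have $\eta\le\rho^2$. The squared distance thus stays at most $3\rho^2$ up to time $T$, which closes the induction. Summing the last inequality gives the loss bound. ∎

**Proof of Theorem 5.1.** Use the programs of Lemma B.2 as teachers, and take $\theta_0$ and $V$ from Lemma B.3. Let $\bar V\ge1$ be a polynomial upper bound on $\|V\|$. Put $T=2^n$ and $R=15H\kappa^2\bar V^2$.

Apply Lemma D.1 to the direction $V/R$, so that $\rho=\kappa\|V\|/R$. Then $3\rho\le1$ and $6HR\le2/(5\rho^2)$. By (9), its hypotheses hold with $G=3HR$. The total loss is at most $9H^2\kappa^2\bar V^2+2$, which proves (6).

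The initialization depends on the sketch and on $d,\delta,R$, but not on the individual tests. Only finitely many languages over $\Sigma$ have a given number of states. Concatenating their sketches and using common values of $d,\delta,R$ gives one initialization and one step size for all of them.

For part 1, if the model's own chain ends in a wrong answer, then it first departs from the teacher on some teacher pair. That input has loss at least $(\log2)/m$. Since the batches are fresh, the expectation of $\mathcal L_t(\theta_t)$ equals the expected population loss of $\theta_t$. Now average (6) over the iterates.

For part 2, each update contributes at least $J(1)/m$ to (6), so there are at most $n^{O(1)}$ updates. The final model has margin at least one on all teacher pairs. It lies within distance one of $\theta_0$, so it is moderate. ∎

**Proof of Theorem 5.2.** Let $N_{\mathtt b}$ be the number of $\mathtt b$'s, with binary digits $\beta_1,\dots,\beta_m$. Put

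$$
F_j=2^{m-j}-\tfrac12-N_{\mathtt b}+\sum_{i<j}2^{m-i}\beta_i.
$$

Then $\beta_j=0$ exactly when $F_j>0$, and so $y_jF_j\ge\frac12$. Moreover,

$$
F_{j+1}-F_j=2^{m-j-1}(2\beta_j-1).
$$

Give every input $\mathtt b$ the score $-1$ and every input $\mathtt a$ the score $0$, and add $2^{m-1}-\frac12$ at position $1$. Give the $j$-th generated letter the score $2^{m-j-1}(2\beta_j-1)$. These scores define a single vector $\bar u$, and $F_j$ is the sum of the scores along $X^j$.

At $\theta_0=0$ the output is zero and $\nabla_u\mathtt T_{\theta_0}(X)=\frac1L\sum_\ell E_\ell$. So the direction $V=(2(n+m)\bar u,\,0)$ has margin at least one, and $1\le\|V\|\le n^{O(1)}$.

Take $T=2^n$ and $\lambda\ge10\rho^2$, which holds when $c$ is large. On the ball of radius $3\rho$, all scores are at most $3\rho$ in absolute value. Lemma A.1 then bounds the gradient by $2$ and the Hessian by $4/\lambda\le2/(5\rho^2)$. Lemma D.1 applies with $\eta=1/4$ and gives (6).

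Throughout this ball the scores are polynomially bounded and the logits lie in $[-1,1]$. Both conclusions follow as in the proof of Theorem 5.1. ∎
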